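\documentclass[11pt]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\ZPP}{\mathrm{ZPP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Fail}{\mathcal{F}}
\newcommand{\lmax}{\ell_{\max}}

\begin{document}
\title{On Approximating the Secret Protection Problem with Distinct Protected Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The indicator variant of the secret protection problem (Indicator-SPP) asks for a cheapest set of events to protect so that each execution reaching a secret state collects enough clearance from distinct protected events. Masopust and Ve\v{c}e\v{r}a proved that its decision version is $\Sigma_2^P$-complete. We strengthen their theorem to hardness of approximation. Let $N$ be the number of protectable events. For every fixed $\varepsilon>0$, the problem is $\Sigma_2^P$-hard to approximate within $N^{1/2-\varepsilon}$ if all costs are one, and within $N^{1-\varepsilon}$ if all costs are zero or one. Both bounds hold for deterministic acyclic automata with one secret state, unit clearances, and at most two transitions per event. We then give a zero-error randomized algorithm that uses an NP oracle and runs in expected polynomial time. On all automata and for all clearances, it achieves the ratio $\sqrt N$ for unit costs and $N$ for arbitrary costs. Thus both exponents of $\Sigma_2^P$-hardness are optimal unless the polynomial-time hierarchy collapses. For integer costs between $1$ and $N^\beta$, where $0\le\beta\le1$, the optimal exponent in the same sense is $(1+\beta)/2$.
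\end{abstract}

\section{Introduction}
An operator can keep intruders away from the sensitive states of a system by attaching security checks to its events, but every check has a price. The \emph{Secret Protection Problem} (SPP) asks for the cheapest placement of checks that makes every route to a secret sufficiently demanding~\cite{MatsuiC19,MaC22,MaJC24}.

The system is a finite automaton whose secret states carry security levels. Protecting an event incurs a cost, and executing a protected event earns some clearance. A policy is valid if no secret state can be reached with less clearance than its level. In Parikh-SPP, each occurrence of a protected event earns clearance. In Indicator-SPP, introduced by Masopust and Ve\v{c}e\v{r}a~\cite{MV25}, only the first occurrence does, just as entering a password twice does not supply a second authentication factor.

If each event labels a single transition, the two variants coincide, and for unit clearances they are solvable in polynomial time by Ma and Cai~\cite{MaC22}. They also coincide for one secret state of level one. This case is the minimum label cut problem, which is NP-hard to approximate within $2^{(\log n)^{1-o(1)}}$ on inputs of length $n$~\cite{ZCTZ11}. In general, Masopust and Ve\v{c}e\v{r}a showed that the decision version of Parikh-SPP is NP-complete, whereas that of Indicator-SPP is $\Sigma_2^P$-complete~\cite[Theorem~4]{MV25}. Haar et al.~\cite{HMV25} subsequently studied both variants for Petri nets. Completeness for $\Sigma_2^P$ is also known for many interdiction problems, see for instance~\cite{GJOW26,KM26}.

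The $\Sigma_2^P$-completeness theorem implies that polynomially many calls to a SAT or integer programming solver cannot solve Indicator-SPP exactly, unless the polynomial-time hierarchy collapses. It says nothing about nearly optimal policies. Neither does the hardness of label cut, which such a solver handles exactly. Moreover, the reduction of~\cite{MV25} uses the same event on many transitions. Two questions arise: \emph{How well can Indicator-SPP be approximated with an NP oracle?} and \emph{How much repetition of events does its hardness require?}

We answer both. Let $N$ be the number of protectable events, and let the costs be integers between $1$ and $N^\beta$ for a fixed $\beta\in[0,1]$. We prove that approximation within $N^{(1+\beta)/2-\varepsilon}$ is $\Sigma_2^P$-hard for every $\varepsilon>0$ (Theorem~\ref{thm:hard}). The factor is $N^{1/2-\varepsilon}$ for unit costs, and we obtain $N^{1-\varepsilon}$ for costs in $\{0,1\}$. The hard instances are solvable, deterministic, and acyclic, with one secret state and unit clearances. Each event labels at most two transitions, which is one more than in the tractable case of Ma and Cai.

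We then match these exponents by a zero-error randomized algorithm with an NP oracle and expected polynomial running time (Theorem~\ref{thm:alg}). It accepts arbitrary automata, security levels, and clearances. Its ratio is at most $\sqrt{N\Delta}$ for costs in $\{1,\dots,\Delta\}$. For arbitrary costs, the ratio is bounded by each of three parameters: the largest security level, the number of states, and the number of events in an optimal policy. The power $1-\varepsilon$ of any of these three is already $\Sigma_2^P$-hard to achieve. The oracle is needed for the ratio $\sqrt N$ unless $\mathrm P=\NP$ (Proposition~\ref{prop:conp}).

The closest results of this kind concern Boolean formulas. Umans~\cite{Umans99} introduced the use of dispersers to create gaps at the second level of the hierarchy, and Ta-Shma, Umans, and Zuckerman~\cite{TUZ07} reached the factor $n^{1-\varepsilon}$ for succinct set cover. Lemma~\ref{lem:gap} is a version of their result, which we prove only to have the precise size bounds that we need. Dick and Umans~\cite{DU09} found a square-root threshold for a variant of DNF minimization, also with a matching randomized NP-oracle algorithm. Our sampling step is Occam's razor~\cite{BEHW87}, combined with an NP oracle in the manner of~\cite{BCGKT96,Cai07}. The new ingredients are a linear-size embedding with two transitions per event (Lemma~\ref{lem:embed}) and a small family of reachability tests that certifies validity for arbitrary clearances (Lemma~\ref{lem:tests}).

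\section{Preliminaries}
We write $\mathbb N=\{0,1,2,\dots\}$. A nondeterministic finite automaton (NFA) $\A=(Q,\Sigma,\delta,I,S)$ has states $Q$, events $\Sigma$, a transition function $\delta\colon Q\times\Sigma\to2^Q$, initial states $I$, and distinguished states $S$. A string $w$ \emph{leads to} a state $q$ if it labels a path from an initial state to $q$. The set of events occurring in $w$ is $\ev(w)$.

The problem 3-QSAT$_2$ is to decide the truth of a formula $\exists x\,\forall y\,\varphi(x,y)$, where $x$ and $y$ are tuples of Boolean variables and $\varphi$ is in 3-DNF. It is $\Sigma_2^P$-complete~\cite{Stockmeyer76}. The class $\ZPP^{\NP}$ consists of the problems decided by randomized algorithms that use an NP oracle, never err, and run in expected polynomial time. It is closed under complement and contained in $\Sigma_2^P$. Hence $\Sigma_2^P\subseteq\ZPP^{\NP}$ would collapse the polynomial-time hierarchy.

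We use two results from the literature. The first is the expansion property of Parvaresh--Vardy codes, due to Guruswami, Umans, and Vadhan.

\begin{proposition}[{\cite[Theorem~3.3]{GUV09}}]\label{prop:guv}
Let $\mathbb F$ be a field with $D$ elements, let $n,b\ge1$ and $h\ge2$ be integers, and let $E\in\mathbb F[Y]$ be irreducible of degree $n$. For $g\in\mathbb F[Y]$ of degree less than $n$, put $g_i=g^{h^i}\bmod E$ and
\[
 \Gamma(g)=\{(\xi,g_0(\xi),\dots,g_{b-1}(\xi))\mid \xi\in\mathbb F\}\subseteq\mathbb F^{b+1}.
\]
Then every set $G$ of at most $h^b$ such polynomials satisfies
\[
 \Bigl|\bigcup_{g\in G}\Gamma(g)\Bigr|\ge\bigl(D-(n-1)(h-1)b\bigr)\,|G|\,.
\]
\end{proposition}

The second is uniform generation, due to Bellare, Goldreich, and Petrank. We state it in the form obtained by repeating their generator until it succeeds.

\begin{proposition}[\cite{BGP00}]\label{prop:bgp}
For every NP relation, there is a randomized algorithm with an NP oracle that, given an input with at least one witness, returns a uniformly distributed witness in expected polynomial time.
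\end{proposition}

\section{The Secret Protection Problem}
We follow the model of~\cite{MV25}. An instance consists of an NFA $\A=(Q,\Sigma,\delta,I,S)$, whose states in $S$ are \emph{secret} and not initial, a set $\Sigma_p\subseteq\Sigma$ of \emph{protectable} events, \emph{security levels} $\ell\colon S\to\mathbb N$, \emph{clearances} $\gamma\colon\Sigma_p\to\mathbb N$, and \emph{costs} $c\colon\Sigma_p\to\mathbb N$. Numbers are written in binary; rational costs can be scaled to integers. For $B\subseteq\Sigma_p$, let $\gamma(B)=\sum_{a\in B}\gamma(a)$ and $C(B)=\sum_{a\in B}c(a)$. Throughout, $N=|\Sigma_p|$ and $\lmax$ is the largest security level.

A \emph{policy} is a set $\Pol\subseteq\Sigma_p$. It is \emph{valid} if
\[
 \gamma(\ev(w)\cap\Pol)\ge\ell(q)
\]
whenever a string $w$ leads to a secret state $q$. Every superset of a valid policy is valid. The instance is \emph{solvable} if it has a valid policy, and then $\OPT$ denotes the least cost of one.

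\begin{definition}[Indicator-SPP]
Given an instance, find a valid policy of cost $\OPT$, or report that the instance is not solvable. The decision version, BC-Indicator-SPP, has a budget $W$ as an additional input and asks whether some valid policy costs at most $W$.
\end{definition}

The problem is \emph{$\Sigma_2^P$-hard to approximate within $\rho$} if a polynomial-time reduction from a $\Sigma_2^P$-complete problem produces an instance and a budget $W$ such that $\OPT\le W$ for yes-inputs and $\OPT>\rho W$ for no-inputs. Hardness for $\coNP$ is defined in the same way. Our lower bounds hold for the following instances.

\begin{definition}[Restricted instance]
An instance is \emph{restricted} if it is solvable, its automaton is deterministic and acyclic with one initial and one secret state, and every event is protectable, has clearance one, and labels one or two transitions.
\end{definition}

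A restricted instance has between $N$ and $2N$ transitions. The exponents below therefore remain the same if the ratio is measured by the number of transitions.

\section{Complexity of Approximating Indicator-SPP}
We first create a gap for a problem on formulas and then transfer it to automata. The exponent of the final gap depends on the sizes of both constructions, so we track them closely.

Consider a CNF formula $\psi$ with nonempty clauses and a nonempty family of distinguished variables $z_v$, $v\in V$. A set $U\subseteq V$ is a \emph{core} if $\psi\land\bigwedge_{v\in U}z_v$ is unsatisfiable. We call $\psi$ a \emph{marked formula} if $V$ is a core. In that case, $\kappa(\psi)$ is the least cardinality of a core, and the \emph{size} of $\psi$ is $|V|$ plus the number of occurrences of literals in $\psi$.

\begin{lemma}\label{lem:gap}
Fix an integer $b\ge2$. From an instance $\Phi$ of 3-QSAT$_2$, one can compute in polynomial time an integer $h\ge3$ and a marked formula $\psi$ of size $s$ such that
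\[
 h^{b+1}\le|V|\le s\le h^{b+3}.
\]
Moreover, $\kappa(\psi)\le h^2$ if $\Phi$ is true, and $\kappa(\psi)>h^b$ if $\Phi$ is false.
\end{lemma}
\begin{proof}
Let $\Phi=\exists x\,\forall y\,\varphi(x,y)$. After adding unused variables, we may assume that $x$ and $y$ have $n$ variables each, that $\varphi$ has at most $n$ conjuncts, and that $n$ exceeds any required constant depending on $b$. Put $h=n^{b+1}$ and $K=h^b$. Let $D$ be the power of two with $2bnh\le D<4bnh$, and let $\mathbb F$ be the field with $D$ elements. Since the characteristic is two, the field and an irreducible polynomial $E\in\mathbb F[Y]$ of degree $n$ can be constructed deterministically in polynomial time~\cite{Shoup90}. Let $V=\mathbb F^{b+1}$ and $M=|V|$. Then
\begin{equation}\label{eq:M}
 h^{b+1}\le KD\le M<(4bnh)^{b+1}=(4b)^{b+1}h^{b+2}.
\end{equation}

\emph{Encoding assignments.}
We identify a binary string $u_1\cdots u_i$, $i\le n$, with the polynomial $\sum_j u_jY^{j-1}$ and use the map $\Gamma$ of Proposition~\ref{prop:guv}. For $U\subseteq V$, let $\Lambda_0(U)$ contain only the empty string, and let
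\[
 \Lambda_i(U)=\{ua\mid u\in\Lambda_{i-1}(U),\ a\in\{0,1\},\ \Gamma(ua)\subseteq U\},\qquad 1\le i\le n.
\]
If $|U|\le K$, then $|\Lambda_i(U)|<K$ for every $i$. Indeed, $K$ distinct strings of the same length are distinct polynomials, and the union of their images under $\Gamma$ has at least $(D/2)K>K$ elements, so it does not fit into $U$.

For $x\in\{0,1\}^n$, put $U_x=\bigcup_{i=1}^n\Gamma(x_1\cdots x_i)$. Then $x\in\Lambda_n(U)$ if and only if $U_x\subseteq U$. For large $n$, we have $|U_x|\le nD<4bn^2h\le h^2$.

\emph{The circuit.}
We build a Boolean circuit $H$ of fan-in two with inputs $(z_v)_{v\in V}$ and $y^1,\dots,y^K\in\{0,1\}^n$. Let $U=\{v\mid z_v=1\}$. If $|U|>K$, the circuit outputs $0$. Otherwise, it computes from the variables $z_v$ an array of $K$ slots, whose occupied slots list $\Lambda_n(U)$ without repetition. It outputs $1$ exactly when $\varphi(x^j,y^j)=0$ for every occupied slot $j$, where $x^j$ is the string in that slot.

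We show that $\tilde O(Mn^2)$ gates suffice, where $\tilde O$ hides powers of $\log n$ and constants depending on $b$. We use Batcher's network~\cite{Batcher68}, which sorts $m$ records with $O(m\log^2m)$ comparators, each of size linear in the record length. The array for $\Lambda_i(U)$ is obtained from the array for $\Lambda_{i-1}(U)$ in three steps.
\begin{enumerate}
\item Extend the content of each slot by $0$ and by $1$, and compute the $D$ elements of $\Gamma(g)$ for each of the resulting $2K$ candidates $g$. By repeated squaring, the polynomials $g_0,\dots,g_{b-1}$ take $\tilde O(n^2)$ gates. Evaluating them at all points of $\mathbb F$ takes $\tilde O(nD)$ gates. As $n\le D$ and $KD\le M$, the total is $\tilde O(Mn)$.

\item Look up the bit $z_v$ for each of the $2KD\le2M$ computed addresses $v$. To do so, form one table record for every $v\in V$, holding the address $v$ and the bit $z_v$, and one numbered query record for every computed address. Sort all records by address, with the table record first among equal addresses. In one pass from left to right, let every query record copy the bit of its predecessor. Then sort by record type and query number, which brings the answers to fixed positions. The records have $O(\log n)$ bits, so this takes $\tilde O(M)$ gates.

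\item Keep a candidate if its parent slot is occupied and all its $D$ answers are $1$. Sort the kept candidates to the front, mark them as occupied, and retain the first $K$ slots. If $|U|\le K$, no kept candidate is lost. This takes $\tilde O(KD+Kn)$ gates.
\end{enumerate}
The $n$ rounds take $\tilde O(Mn^2)$ gates. Comparing $|U|$ with $K$ adds $\tilde O(M)$ gates, and the $K$ copies of $\varphi$ add $O(Kn)$. For fixed $b$, the circuit is constructed in polynomial time.

\emph{The formula.}
Let $\psi$ be the usual CNF encoding of the statement that $H$ outputs $1$, with one new variable and a constant number of clauses of constant length per gate. By~\eqref{eq:M}, its size is $s=\tilde O(n^2h^{b+2})$. Since $h\ge n^3$, this is at most $h^{b+3}$ for large $n$. The assignment to the variables $z_v$ that corresponds to a set $U$ extends to a model of $\psi$ if and only if
\begin{equation}\label{eq:model}
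 |U|\le K\quad\text{and}\quad\text{for every $x\in\Lambda_n(U)$ there is $y$ with $\varphi(x,y)=0$.}
\end{equation}
As $M>K$, the set $V$ is a core.

Suppose that $\Phi$ is true, with witness $x$. Every $U\supseteq U_x$ has $x\in\Lambda_n(U)$ and hence violates~\eqref{eq:model}. Thus $U_x$ is a core, and $\kappa(\psi)\le h^2$. If $\Phi$ is false, then every $U$ with $|U|\le K$ satisfies~\eqref{eq:model} and is not a core. Thus $\kappa(\psi)>K=h^b$.
\qed
\end{proof}

The automaton of the next lemma is a chain of variable and clause gadgets, as in~\cite[Proposition~1]{MV25}. We give each occurrence of a literal its own events, which limits repetition, and we add \emph{keys}, through which a policy selects a subset of $V$.

\begin{lemma}\label{lem:embed}
Let $\psi$ be a marked formula of size $s$, let $T,\Delta\ge1$ be integers, and let $c_0\in\{0,1\}$. In time polynomial in $s$, $T$, and $\log\Delta$, one can construct a restricted instance with costs in $\{c_0,\Delta\}$ such that $N=2s+T|V|$, $|Q|\le3s$, $\lmax=s+1$, and
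\[
 T\Delta\,\kappa(\psi)\le\OPT\le2sc_0+T\Delta\,\kappa(\psi)\,.
\]
\end{lemma}
\begin{proof}
Append to $\psi$ a unit clause $(z_v)$ for each $v\in V$. The resulting formula $\psi^+$ has $s$ occurrences of literals, which we number $1,\dots,s$. For each occurrence $i$, we introduce two \emph{auxiliary events} $e_i$ and $\bar e_i$ of cost $c_0$. For each $v\in V$, we introduce $T$ \emph{keys} $k_{v,1},\dots,k_{v,T}$ of cost $\Delta$. All events are protectable with clearance one. There are two kinds of gadgets, each with an entry state and an exit state.
\begin{itemize}
\item A variable $u$ with occurrences $i_1<\dots<i_p$ in $\psi^+$, where $p\ge1$, is represented by two internally disjoint paths of length $p$ from the entry to the exit, one for each truth value of $u$. The $j$th transition of a path is labeled $e_{i_j}$ if this value makes the literal at occurrence $i_j$ true, and $\bar e_{i_j}$ otherwise.

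\item A clause of $\psi^+$ is represented by parallel transitions from the entry to the exit, one labeled $e_i$ for each occurrence $i$ in the clause. An appended clause $(z_v)$ has $T$ further parallel transitions, labeled $k_{v,1},\dots,k_{v,T}$.
\end{itemize}
We join all variable gadgets and then all clause gadgets in series, identifying each exit with the next entry. The first entry is the initial state. The last exit is the only secret state $f$, and $\ell(f)=s+1$.

The automaton is acyclic, and the transitions leaving any state have distinct labels. Each $e_i$ labels two transitions, and every other event labels one. Apart from its entry, a variable gadget has $2p-1$ states and a clause gadget has one. There is at least one variable and there are at most $s$ clauses, so $|Q|\le1+(2s-1)+s=3s$.

For a policy $\Pol$, let $U(\Pol)$ be the set of those $v\in V$ all of whose $T$ keys belong to $\Pol$. We claim that \emph{a policy $\Pol$ containing all auxiliary events is valid if and only if $U(\Pol)$ is a core.}

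A path to $f$ selects an assignment $\alpha$ in the variable gadgets. There it reads exactly one of $e_i$ and $\bar e_i$ for each $i$, and it reads $e_i$ exactly when occurrence $i$ is true under $\alpha$. It has thus earned clearance $s$. The path violates the level $s+1$ if and only if it earns nothing more, that is, if and only if it crosses each clause gadget by a true occurrence or by a key outside $\Pol$. Such crossings exist exactly when $\alpha$ satisfies $\psi$ and sets $z_v=1$ for all $v\in U(\Pol)$. This proves the claim.

By the claim, the auxiliary events together with the keys of a smallest core form a valid policy. This gives solvability and the upper bound. Conversely, let $\Pol$ be valid. Adding the auxiliary events preserves validity and does not change $U(\Pol)$, so $U(\Pol)$ is a core. The keys in $\Pol$ therefore cost at least $T\Delta\,\kappa(\psi)$.
\qed
\end{proof}

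\begin{example}
Let $\psi=(\neg z_1\lor y)\land(\neg z_2\lor\neg y)$ with $V=\{1,2\}$, and let $T=1$. Then $s=6$, $\ell(f)=7$, and $V$ is the only core. Number the occurrences in $\psi\land z_1\land z_2$ from left to right, and write $k_v$ for $k_{v,1}$. The strings leading to $f$ are described by
\[
 (\bar e_1e_5+e_1\bar e_5)(\bar e_3e_6+e_3\bar e_6)(e_2\bar e_4+\bar e_2e_4)\,(e_1+e_2)(e_3+e_4)(e_5+k_1)(e_6+k_2)\,.
\]
If every event except $k_2$ is protected, the assignment $z_1=y=1$, $z_2=0$ gives the string $\bar e_1e_5\,e_3\bar e_6\,e_2\bar e_4\,e_2e_3e_5k_2$, which has only six distinct protected events. Protecting $k_2$ as well makes the policy valid.
\hfill$\diamond$
\end{example}

We now combine the two lemmas. A group of keys must be expensive enough that the auxiliary events do not hide the gap. We can achieve this with many cheap keys or with few expensive ones, and this choice determines the exponent.

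\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Fix $\beta\in[0,1]$. On restricted instances with integer costs between $1$ and $N^\beta$, Indicator-SPP is $\Sigma_2^P$-hard to approximate within
\[
 \rho=\max\bigl\{N^{(1+\beta)/2},\ \lmax,\ |Q|,\ W\bigr\}^{1-\varepsilon},
\]
where $W$ is the budget produced by the reduction. In particular, for unit costs it is $\Sigma_2^P$-hard to approximate within $N^{1/2-\varepsilon}$.
\item[(ii)] On restricted instances with costs in $\{0,1\}$, Indicator-SPP is $\Sigma_2^P$-hard to approximate within $N^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an integer $b\ge9/\varepsilon$, so that
\begin{equation}\label{eq:b}
 (1-\varepsilon)(b+5)\le b-4\,.
\end{equation}
Given an instance $\Phi$ of 3-QSAT$_2$, let $h$, $\psi$, and $s$ be as in Lemma~\ref{lem:gap}.

(i) Put $t=\lceil b(1-\beta)/(1+\beta)\rceil$. Then $0\le t\le b$ and
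\begin{equation}\label{eq:t}
 \frac{2b}{1+\beta}\le b+t\le\frac{2b}{1+\beta}+1\,.
\end{equation}
Apply Lemma~\ref{lem:embed} with $T=h^t$, $\Delta=h^{b-t}$, and $c_0=1$, and set $W=h^{b+4}$. Since $T\le|V|$, this takes polynomial time. From $N=2s+T|V|$ and $h\ge3$, we get
\[
 h^{b+t}\le N\le h^{b+t+4}.
\]
The left inequality of~\eqref{eq:t} is equivalent to $b-t\le\beta(b+t)$. Hence $\Delta\le N^\beta$, and the costs lie in the required range. The right inequality gives
\[
 N^{(1+\beta)/2}\le h^{b+5(1+\beta)/2}\le h^{b+5}.
\]
Furthermore, $\lmax$ and $|Q|$ are at most $3s\le W\le h^{b+5}$. By~\eqref{eq:b}, we have $\rho\le h^{b-4}$.

Note that $T\Delta=h^b$. If $\Phi$ is true, then $\OPT\le2h^{b+3}+h^{b+2}\le W$. If $\Phi$ is false, then $\OPT>h^{2b}=h^{b-4}W\ge\rho W$. Unit costs are the case $\beta=0$.

(ii) Apply Lemma~\ref{lem:embed} with $T=\Delta=1$ and $c_0=0$, and set $W=h^2$. Then $\OPT=\kappa(\psi)$ and $N\le3s\le h^{b+4}$. If $\Phi$ is true, then $\OPT\le W$. Otherwise, $\OPT>h^{b-2}W\ge N^{1-\varepsilon}W$ by~\eqref{eq:b}.
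\qed
\end{proof}

Since BC-Indicator-SPP belongs to $\Sigma_2^P$~\cite{MV25}, it is in particular $\Sigma_2^P$-complete on restricted instances with unit costs. The term $W$ in part~(i) shows that the ratio $\OPT^{1-\varepsilon}$ is also hard to achieve, because $\OPT\le W$ for yes-inputs. The same holds with $\OPT$ replaced by the number of events in an optimal policy, which is at most $\OPT$ in these instances.

For unit costs, ratios beyond $\sqrt N$ are still out of reach in polynomial time without an oracle, unless $\mathrm P=\NP$.

\begin{proposition}\label{prop:conp}
For every fixed $\varepsilon\in(0,1)$, Indicator-SPP is $\coNP$-hard to approximate within $N^{1-\varepsilon}$ on restricted instances with unit costs.
\end{proposition}
\begin{proof}
Given a CNF formula $\theta$ with nonempty clauses, let $\psi=\theta\land\neg z$, where the new variable $z$ is the only distinguished one. This is a marked formula, say of size $s$. We have $\kappa(\psi)=0$ if $\theta$ is unsatisfiable, and $\kappa(\psi)=1$ otherwise. Fix an integer $a\ge2/\varepsilon$, put $W=2s$, and apply Lemma~\ref{lem:embed} with $T=W^a$ and $\Delta=c_0=1$. Then $N=W+W^a\le W^{a+1}$. If $\theta$ is unsatisfiable, then $\OPT\le W$. Otherwise, $\OPT\ge W^a>N^{1-\varepsilon}W$, because $a-1>(1-\varepsilon)(a+1)$.
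\qed
\end{proof}

\section{Approximating Indicator-SPP via an NP Oracle}
We now consider arbitrary instances. An event of clearance zero never helps, so we declare all such events unprotectable. A reachability check tells us whether the empty policy is valid, in which case we return it. We may thus assume that $\gamma(a)\ge1$ for all $a\in\Sigma_p$ and that the empty policy is not valid.

Checking validity is $\coNP$-complete~\cite{MV25}. We replace it by a family of tests, each of which can be checked in polynomial time. The approximation ratio will be proportional to the logarithm of the number of tests, so the family must be small. The difficulty is that a violating path may contain many protected events of low clearance. We record only the $d$ events of highest clearance and treat all lighter events as if they were unprotected.

Let $1\le d\le N$. A \emph{$d$-test} is a set $B\subseteq\Sigma_p$ with $|B|\le d$. There are at most $(N+1)^d$ of them. Put
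\[
 F_d(B)=
 \begin{cases}
  B & \text{if } |B|<d,\\
  B\cup\{a\in\Sigma_p\mid\gamma(a)\le\min_{a'\in B}\gamma(a')\} & \text{if } |B|=d.
 \end{cases}
\]
A policy $\Pol$ \emph{fails} the $d$-test $B$ if some string $w$ leads to a secret state $q$ such that
\[
 \gamma(B)<\ell(q)\qquad\text{and}\qquad\ev(w)\cap\Pol\subseteq F_d(B)\,.
\]
Otherwise, $\Pol$ \emph{passes} $B$. To evaluate the test, we delete the transitions labeled by events of $\Pol\setminus F_d(B)$ and check whether a secret state of level greater than $\gamma(B)$ is still reachable. If a policy passes a test, then so does each of its supersets.

\begin{lemma}\label{lem:tests}
Let $\Pol$ be a policy, and let $1\le d\le N$.
\begin{enumerate}
\item[(i)] If $\Pol$ passes all $d$-tests, then $\Pol$ is valid.
\item[(ii)] If $\Pol$ is valid and $d\ge\min\{\lmax,|Q|,|\Pol|\}$, then $\Pol$ passes all $d$-tests.
\end{enumerate}
\end{lemma}
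\begin{proof}
(i) Suppose that $w$ leads to a secret state $q$ and that $Z=\ev(w)\cap\Pol$ has $\gamma(Z)<\ell(q)$. If $|Z|<d$, let $B=Z$. Otherwise, let $B$ consist of $d$ events of $Z$ with the highest clearances. In both cases, $Z\subseteq F_d(B)$ and $\gamma(B)\le\gamma(Z)<\ell(q)$. Hence $\Pol$ fails $B$.

(ii) Suppose that $\Pol$ fails a $d$-test $B$, as witnessed by $w$ and $q$. Removing cycles from the path can only shrink $\ev(w)$, so we may assume that $|w|<|Q|$. Let $Z=\ev(w)\cap\Pol\subseteq F_d(B)$. It suffices to show that $\gamma(Z)\le\gamma(B)$, since then $\gamma(Z)<\ell(q)$ contradicts validity.

If $|B|<d$, then $Z\subseteq B$ and we are done. If $|B|=d$, then $d\le\gamma(B)<\lmax$, and the assumption on $d$ gives $d\ge\min\{|Q|,|\Pol|\}\ge|Z|$. Consequently, $|Z\setminus B|\le|B\setminus Z|$. By the definition of $F_d(B)$, no event of $Z\setminus B$ has a higher clearance than any event of $B\setminus Z$. Thus $\gamma(Z\setminus B)\le\gamma(B\setminus Z)$, and so $\gamma(Z)\le\gamma(B)$.
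\qed
\end{proof}

Part~(i) places no bound on the cardinality of $\Pol$. We may therefore build a valid policy as a union of many cheap policies, each of which takes care of most of the remaining tests. Algorithm~\ref{alg} does so for every $d$. We write $\Fail_d(\Pol)$ for the set of $d$-tests that $\Pol$ fails.

\begin{algorithm}
\caption{Approximation of Indicator-SPP, for a fixed integer $r\ge1$}
\label{alg}
\begin{algorithmic}[1]
\Require An instance with positive clearances in which the empty policy is not valid.
\Ensure A valid policy, or the answer that none exists.
\State $m\gets2N(N+2)^r$
\For{each $d\in\{1,\dots,N\}$ with $\Fail_d(\Sigma_p)=\emptyset$}
  \Repeat
    \State $\Pol\gets\emptyset$
    \For{$j=1,\dots,\lceil d/r\rceil$}
      \If{$\Fail_d(\Pol)\ne\emptyset$}
        \State Draw $m$ tests independently and uniformly from $\Fail_d(\Pol)$.
        \State Find a cheapest policy $\R$ that passes these $m$ tests.
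        \State $\Pol\gets\Pol\cup\R$
      \EndIf
    \EndFor
  \Until{$\Fail_d(\Pol)=\emptyset$}
  \State Record $\Pol$.
\EndFor
\State \Return a cheapest recorded policy, or ``not solvable'' if none was recorded.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every fixed integer $r\ge1$, there is a randomized algorithm with an NP oracle that runs in expected polynomial time and never errs in deciding whether an instance of Indicator-SPP is solvable. On a solvable instance, it always returns a valid policy of cost at most
\[
 \lceil\mu/r\rceil\cdot\OPT,\qquad\text{where }\mu=\min\{\lmax,|Q|,\nu\}
\]
and $\nu\le N$ is the least cardinality of an optimal policy. If all costs lie in $\{1,\dots,\Delta\}$, the returned policy also costs at most $\min\{\OPT,\sqrt{N\Delta}\}\cdot\OPT$.
\end{theorem}
\begin{proof}
We perform the preprocessing described above, which does not change $\OPT$ or $\nu$ and does not increase $N$, and run Algorithm~\ref{alg}.

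\emph{Implementation.}
The relation $B\in\Fail_d(\Pol)$ is decidable in polynomial time. Hence one oracle call decides whether $\Fail_d(\Pol)$ is empty, and Proposition~\ref{prop:bgp} provides the samples. The policy $\R$ exists because $\Sigma_p$ passes all $d$-tests. Whether some policy of at most a given cost passes $m$ listed tests is a question in NP, even if the membership of some events is prescribed. We therefore find $\R$ by binary search on its cost and then by fixing the events one at a time.

\emph{Running time.}
Put $\eta=(N+2)^{-r}$, and consider one round of the inner loop in which $\Fail_d(\Pol)\ne\emptyset$. Call a policy \emph{bad} if it fails more than an $\eta$ fraction of the tests in $\Fail_d(\Pol)$. A fixed bad policy passes all $m$ samples with probability at most $(1-\eta)^m\le e^{-2N}$. There are $2^N$ policies, so $\R$ is bad with probability at most $2^Ne^{-2N}\le3^{-N}$, whatever happened in earlier rounds. A test failed by $\Pol\cup\R$ is failed by both $\Pol$ and $\R$. Hence, if $\R$ is not bad,
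\[
 |\Fail_d(\Pol\cup\R)|\le\eta\,|\Fail_d(\Pol)|\,.
\]
With probability at least $1-N3^{-N}\ge2/3$, none of the $\lceil d/r\rceil\le N$ rounds selects a bad policy. The number of failed tests at the end is then at most
\[
 (N+1)^d\,\eta^{\lceil d/r\rceil}\le\Bigl(\frac{N+1}{N+2}\Bigr)^d<1\,.
\]
The repeat loop is thus executed at most $3/2$ times in expectation for each $d$, and the expected running time is polynomial.

\emph{Correctness and cost.}
Every recorded policy is valid by Lemma~\ref{lem:tests}(i). In particular, nothing is recorded if the instance is not solvable. Otherwise, let $\Pol^*$ be an optimal policy with $\nu$ events. As the empty policy is not valid, we have $1\le\mu\le N$. By Lemma~\ref{lem:tests}(ii), the policy $\Pol^*$ passes all $\mu$-tests, and hence so does $\Sigma_p$. The algorithm therefore processes $d=\mu$. For this $d$, the policy $\Pol^*$ passes every sample, so each $\R$ costs at most $\OPT$. The recorded policy is a union of at most $\lceil\mu/r\rceil$ such policies, which proves the first bound.

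If the costs lie in $\{1,\dots,\Delta\}$, then $\lceil\mu/r\rceil\le\nu\le\OPT$, and no policy costs more than $N\Delta$. The ratio is then at most $\min\{\OPT,N\Delta/\OPT\}$, which does not exceed $\sqrt{N\Delta}$.
\qed
\end{proof}

It follows that none of the exponents in Theorem~\ref{thm:hard} can be improved unless the hierarchy collapses.

\begin{corollary}\label{cor}
Assume that $\Sigma_2^P\ne\ZPP^{\NP}$, and fix $\beta\in[0,1]$. On arbitrary instances with integer costs between $1$ and $N^\beta$, Indicator-SPP is not $\Sigma_2^P$-hard to approximate within
\[
 \rho=\min\bigl\{N^{(1+\beta)/2},\ \lmax,\ |Q|,\ W\bigr\}\,.
\]
With arbitrary costs, it is not $\Sigma_2^P$-hard to approximate within $\rho=N$. Hence, for a fixed $\tau\ge0$, approximation within $N^\tau$ is $\Sigma_2^P$-hard exactly when $\tau<(1+\beta)/2$ in the first setting, and exactly when $\tau<1$ in the second.
\end{corollary}
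\begin{proof}
Run the algorithm of Theorem~\ref{thm:alg} with $r=1$. If $\OPT\le W$, it returns a policy of cost at most $\rho W$. If $\OPT>\rho W$, it cannot do so, since its output is valid. A reduction establishing hardness would thus give $\Sigma_2^P\subseteq\ZPP^{\NP}$. The last statement follows by combining this with Theorem~\ref{thm:hard}.
\qed
\end{proof}

\section{Conclusion}
We showed that the $\Sigma_2^P$-hardness of Indicator-SPP survives polynomial approximation factors, even for deterministic acyclic automata with one secret state, unit clearances, and at most two transitions per event. Unless the polynomial-time hierarchy collapses, the exponent of $N$ at which this hardness ends is $1/2$ for unit costs, $(1+\beta)/2$ for integer costs between $1$ and $N^\beta$ with $\beta\le1$, and $1$ for arbitrary costs.

Our algorithm is randomized, and we do not know whether a deterministic polynomial-time algorithm with an NP oracle can attain the ratio $\sqrt N$ for unit costs. Its oracle calls can be posed to a SAT or integer programming solver, but our guarantees are asymptotic. The question of a practically efficient method for Indicator-SPP, raised in~\cite{MV25}, remains open.

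\end{document}
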